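# Universally Optimal Federated Linear Bandits: The Regret–Communication Frontier of Every Arrival and Delay Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated linear bandits in which $M$ clients face adversarial sets of at most $K$ actions in dimension $d$. We determine the optimal trade-off between regret and communication *separately for every pattern of client arrivals and network delays*. A pattern is an arbitrary partial order on the $T$ arm pulls, and protocols may decide adaptively when to communicate. The trade-off is given by an explicit combinatorial formula. It is tight for every $K$, up to factors polylogarithmic in $d$ and $T$.

A single polynomial-time algorithm, `FedPivot`, attains the formula without knowing the pattern. If each client pays its own price per exchange with the server, the regret plus payments of `FedPivot` are within $O(\log^8(2dT))$ of the minimax value for the actual pattern.

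In particular, for polynomially many actions and no delays, $\tilde O(dM)$ exchanges always give regret $\tilde O(\sqrt{dT}+dM)$. If clients arrive in cohorts of $G$, the optimal regret has three plateaus, $\sqrt{dMT}$, $\sqrt{dGT}$ and $\sqrt{dT}$, with transitions near $M$ and $M+dG$ exchanges.

## 1 Introduction

In a linear contextual bandit, a player repeatedly picks an action whose mean reward is linear in its features. In the federated version, the rounds are spread over many clients, who can pool their observations through a server (Wang et al., 2020; Huang et al., 2021; Li and Wang, 2022; He et al., 2022). Fan et al. (2023) introduced the case of finite adversarial action sets. Their `FedSupLinUCB` has the centralized regret $\tilde O(\sqrt{dT})$. It uses $\tilde O(dM^2)$ communication rounds with asynchronous clients and $\tilde O((dM)^{3/2})$ with synchronous ones.

Three questions remain after such results. The first is how much communication is needed, and what regret is possible with less. The lower bound of He et al. (2022) on communication rounds is $\Omega(M/\log(T/M))$, which does not involve the dimension.

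Second, these guarantees concern the worst order in which clients could arrive. Fan et al. (2023) observe in experiments that both regret and communication change when round-robin arrivals are replaced by "click-leave" arrivals, where each client finishes before the next begins. Their analysis does not distinguish the two.

Third, uploads may be delayed and networks may be partitioned, in ways that clients cannot foresee. One would like a protocol that is as good, on every pattern, as a protocol designed for that pattern.

We answer all three questions up to logarithmic factors. Throughout, $k=\min\{d,\lfloor\log_2K\rfloor\}$.

**Table 1: Regret and communication guarantees.**

| System | Algorithm | Regret | Exchanges |
|---|---|---|---|
| Sync, infinite arms | DisLinUCB (Wang et al., 2020) | $d\sqrt T$ | $dM^{3/2}$ |
| Async, infinite arms | FedLinUCB (He et al., 2022) | $d\sqrt T$ | $dM^2$ |
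| Sync, finite arms | FedSupLinUCB (Fan et al., 2023) | $\sqrt{dT\log K}$ | $(dM)^{3/2}$ |
| Async, finite arms | FedSupLinUCB (Fan et al., 2023) | $\sqrt{dT\log K}$ | $dM^2$ |
| Async, any arrivals | **This work** | $\sqrt{dkT}$ | $dM$ |
| Async, cohorts of $G$ | **This work** | $\sqrt{dkT}$ | $M+dG$ |
| **Any pattern $P$** | **This work, with a matching lower bound** | $F(P,N)$ (Theorem 3) | any $N$ |

*The horizon is taken to be large, and logarithms of $d,M,T$ are omitted.*

**Main contributions.**

- We define a complexity measure $\Gamma(P,\pi)$ for a pattern $P$ and communication prices $\pi$. It is the sum of a *latency* term, which no amount of communication removes, and a *sharing* term, which measures how the clients' activity is interleaved.
- We design `FedPivot`, whose regret plus payments are $\tilde O(\Gamma(P,\pi))$ on all patterns simultaneously (Theorem 1). A client needs to know only $d$, $K$, $T$ and its own price.
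- We prove a matching lower bound for every pattern (Theorem 2). It applies to protocols that know the pattern and all action sets in advance.
- We deduce the optimal regret for every pattern and every communication budget (Theorem 3), and evaluate it for cohort arrivals and for delayed networks.

## 2 Related Works

For one player, OFUL has regret $\tilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011). The layered algorithms of Auer (2002) and Chu et al. (2011) give $\tilde O(\sqrt{dT\log K})$ for finite oblivious action sets, and Li et al. (2019) nearly determine the logarithmic factors. Jin (2026) shows that adaptive action sets are polynomially harder, so obliviousness cannot be dropped from our results.

The closest work is Fan et al. (2023). We keep their feedback model, their timing of exchanges and their measure of communication. Other papers study the number of bits. Salgia and Zhao (2023) treat a fixed action set, and Yang et al. (2026) compress messages by sketching. Amani et al. (2023) obtain $\tilde\Theta(dM)$ for stochastic contexts and ask for optimal algorithms and lower bounds with adversarial contexts. A lower bound on bits does not bound the number of exchanges, since one exchange may carry many bits.

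Describing a distributed execution by a partial order goes back to Lamport (1978). Woodworth et al. (2018) and Hsieh et al. (2022) use related dependency graphs in optimization. Batches and delays in bandits are studied by Han et al. (2020), Ruan et al. (2021), Schlisselberg et al. (2026) and Qiao and Wu (2026). The term *universal optimality* comes from distributed graph algorithms (see Haeupler et al., 2021).

We use several known ideas:

- the layers of SupLinUCB and the log-determinant potential of OFUL;
- lazy updates (He et al., 2022; Fan et al., 2023);
- the rent-or-buy rule (Karlin et al., 1988);
- pivoted orthogonalization (Businger and Golub, 1965);
- the hypercube lower bound (Lattimore and Szepesvári, 2020, Chapter 24), with fresh coordinates introduced in stages as in Han et al. (2020).

## 3 System Model and Preliminaries

### 3.1 Problem Formulation

There are $T$ rounds, and round $t$ belongs to client $i_t\in[M]$. A **pattern** $P$ consists of the sequence $(i_t)$ and a transitive relation $\to$ on $[T]$ such that

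- $s\to t$ implies $s<t$;
- $s<t$ and $i_s=i_t$ imply $s\to t$.

If $s\to t$, we call $s$ a *predecessor* of $t$. This means that a message uploaded in round $s$ can be downloaded in round $t$. The pattern is **delay-free** if $s\to t$ for all $s<t$, which is the asynchronous model of Fan et al. (2023).

An **instance** consists of a vector $\theta\in\mathbb R^d$ and nonempty sets $\mathcal X_t\subset\mathbb R^d$ of size at most $K$, where $K\ge2$. The pattern and the instance are fixed before play. We assume that
$$\|x\|_2\le1,\qquad |x^\top\theta|\le1\quad(x\in\mathcal X_t),\qquad \|\theta\|_2\le\sqrt d .$$
This class contains the **unit-ball instances** of Fan et al. (2023), for which $\|\theta\|_2\le1$.

In round $t$, client $i_t$ sees $\mathcal X_t$, plays $x_t\in\mathcal X_t$, and receives $r_t=x_t^\top\theta+\xi_t$. The noises are independent, centered and $1$-sub-Gaussian. The client may then make an **exchange**, in which it uploads a message and downloads what was uploaded at predecessors of $t$. Protocols may use shared randomness.

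Let $R_T=\mathbb E\sum_t\max_{x\in\mathcal X_t}(x-x_t)^\top\theta$, and let $N_i$ be the expected number of exchanges made by client $i$. Given prices $\pi_i\ge0$, the **cost** of a protocol is
$$R_T+\sum_{i=1}^M\pi_iN_i .$$
Write $\bar\pi_i=\max\{1,\pi_i\}$. All $O(\cdot)$ constants are absolute, and $\tilde O(\cdot)$ hides only powers of $\log(2dT)$.

### 3.2 Preliminaries

**Windows and cells.** A **$w$-cut** is a map $c:[T]\to\{0,1,\dots,w\}$ with $c(s)\le c(t)$ whenever $s\to t$. For $v\in[w]$, the set $c^{-1}(v)$ is **window** $v$. Rounds with $c(t)=0$ belong to no window.

The rounds of client $i$ in window $v$ form the **cell** $(v,i)$, whose size is $n_{v,i}$. By monotonicity, a cell consists of consecutive rounds of its client. For a round in a window, put
$$\nu_t=1+|\{s: s\to t,\ c(s)=c(t)\}| .$$

**Complexity measure.** Imagine that each of $w\le d$ windows receives a new problem in $d/w$ dimensions. Up to logarithms, the single-player regret of such a problem over $n$ rounds is
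$$\rho_w(n)=\min\{n,\sqrt{\kappa_wn}\},\qquad\text{where}\quad \kappa_w=\frac dw\min\Big\{\frac dw,\,k\Big\}\ge1 .$$
Taking maxima over $w\in[d]$ and all $w$-cuts $c$, define
$$\Lambda(P)=\max_{w,c}\sum_{t:\,c(t)\ge1}\min\Big\{1,\sqrt{\kappa_w/\nu_t}\Big\},\tag{1}$$
$$W(P,\pi)=\max_{w,c}\sum_{v\in[w]}\sum_{i\in[M]}\min\{\bar\pi_i,\ \rho_w(n_{v,i})\},\tag{2}$$
$$\Gamma(P,\pi)=\Lambda(P)+W(P,\pi).$$
The latency term $\Lambda$ charges each round for the uncertainty left after seeing all its predecessors. The sharing term $W$ charges each cell for the cheaper of one exchange and learning alone.

The cut $c\equiv1$ gives
$$\Lambda(P)\ge\min\{T,\sqrt{dkT}\}\ge\sqrt T.\tag{3}$$

## 4 The `FedPivot` Framework

**Building block: layered screening.** As in SupLinUCB, a client keeps separate data for each accuracy level. Its **view** in layer $\ell$ is the pair $(V_\ell,b_\ell)=(\sum x_sx_s^\top,\sum r_sx_s)$, summed over the layer-$\ell$ observations it currently uses. Views start at zero.

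Let $\mathcal J$ be the set of powers of two in $[1,k]$. The parameters are
$$\iota=\lceil12\ln(2dT)\rceil,\quad L=\lceil\log_2\sqrt T\rceil,\quad \alpha=3|\mathcal J|\sqrt\iota,\quad \epsilon_\ell=2^{-\ell},\quad \eta_\ell=\epsilon_\ell/\alpha .$$

**Pivots.** SupLinUCB asks whether some action is uncertain. To get the correct dependence on $K$ on every pattern, we also ask how many directions are uncertain.

Given a set $\mathcal X$ and a positive definite matrix $A$, put $z_x=A^{-1/2}x$. For $p=1,\dots,k$, let the **pivot** $y_p$ be an $x\in\mathcal X$ maximizing the distance from $z_x$ to $\operatorname{span}(z_{y_1},\dots,z_{y_{p-1}})$. Call this distance $\sigma_p$, so that $\sigma_1\ge\dots\ge\sigma_k$. All ties are broken by a fixed rule.

> **Algorithm 1: `PivotScreen`**
>
> 1. Set $\mathcal X\leftarrow\mathcal X_t$.
> 2. For $\ell=0,\dots,L-1$:
>    - Set $A\leftarrow I/d+V_\ell$ and compute the pivots of $(\mathcal X,A)$.
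>    - If $\sigma_j^2>\eta_\ell^2/j$ for some $j\in\mathcal J$, take the smallest such $j$. **Return** a uniformly random element of $\{y_1,\dots,y_j\}$ with **label** $(\ell,j)$.
>    - Otherwise set $\hat\theta\leftarrow A^{-1}b_\ell$ and $\mathcal X\leftarrow\{x\in\mathcal X:x^\top\hat\theta\ge\max_{y\in\mathcal X}y^\top\hat\theta-2\epsilon_\ell\}$.
> 3. **Return** any element of $\mathcal X$, with no label.

Each layer takes $O(Kd^2+d^3)$ arithmetic operations.

## 5 `FedPivot` on Arbitrary Patterns

### 5.1 Algorithm

A round labeled in layer $\ell$ costs $O(\epsilon_\ell)$ regret. A client pays for an exchange once these costs have added up to its price. Define
$$h_{i,\ell}=\lceil\bar\pi_i/\epsilon_\ell\rceil,\qquad m_{\ell,j}=j^2/\eta_\ell^2 .$$
The label $(\ell,j)$ is **lazy** for client $i$ if $h_{i,\ell}\le m_{\ell,j}$, and **eager** otherwise. The client keeps a counter for each label and a sealed buffer for each lazy label.

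> **Algorithm 2: `FedPivot`, round $t$ of client $i$**
>
> 1. Play the action returned by `PivotScreen` and observe $r_t$. If there is no label, end the round.
> 2. Let the label be $(\ell,j)$. If it is eager, add $(x_t,r_t)$ to the layer-$\ell$ view. If it is lazy, put $(x_t,r_t)$ in buffer $(\ell,j)$.
> 3. Increase counter $(\ell,j)$. If it reaches $h_{i,\ell}$:
>    - Reset the counter. If the label is lazy, empty buffer $(\ell,j)$ into the layer-$\ell$ view.
>    - Upload the sums for those of the client's own observations that are in this view and have not been uploaded before.
>    - Replace this view by the sum of all layer-$\ell$ uploads made at $t$ and its predecessors.

An exchange carries one Gram matrix and one vector in each direction. It touches a single layer, which keeps the design of each layer independent of that layer's noise.

### 5.2 Performance Analysis

**Theorem 1.** *For every pattern $P$, all prices $\pi$ and every instance, `FedPivot` satisfies*
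$$R_T+\sum_i\pi_iN_i\le O\big(\log^7(2dT)\big)\,\Gamma(P,\pi).$$

*Remark 1.* In a delay-free pattern, a window of $T_v$ rounds contributes at most $2\sqrt{\kappa_wT_v}$ to (1). Since $w\kappa_w\le dk$, Cauchy–Schwarz gives $\Lambda\le2\sqrt{dkT}$. A cut has at most $dM$ cells. The common price $\max\{1,\sqrt{dkT}/(dM)\}$ therefore gives regret $\tilde O(\sqrt{dkT}+dM)$ with $\tilde O(dM)$ exchanges. Up to logarithms, this saves a factor $M$ over the asynchronous bounds in Table 1.

*Remark 2.* The bound depends on $K$ only through $k\le d$. It therefore extends to compact oblivious action sets, by passing to finite nets.

**Analysis of `FedPivot`.** We outline the argument here and give the proof in Appendix C. Both regret and payments are controlled by the number of labeled rounds. For a fixed label, consider the log-determinant of the data that a round *could* download. This quantity is monotone along $\to$, so slicing its range produces a cut.

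For an eager label, a client that keeps exploring soon pushes the log-determinant into the next window by itself. Its labeled rounds can be charged to $W$.

For a lazy label, we charge the first $2h_{i,\ell}$ labeled rounds of each cell to $W$. Each later one certifies that an informative observation has already been uploaded. Only a limited number of such observations fit in one slice, so these later rounds have few predecessors among themselves. They can be charged to $\Lambda$. The sealed buffers make this argument valid: whether an observation gets uploaded cannot depend on how informative its random pivot turned out to be.

## 6 A Matching Lower Bound for Every Pattern

**Theorem 2.** *Let $\beta=64(L+1)$. Fix any pattern $P$, any prices $\pi$ and any protocol, even one that knows $P$ and all action sets in advance. There is an instance with standard Gaussian noise on which*
$$R_T+\sum_i\pi_iN_i\ge\Gamma(P,\pi)/\beta .$$
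*If $T\ge25M^2d^2$, it can be taken to be a unit-ball instance.*

*Remark 3.* Theorems 1 and 2 show that the minimax cost of every pattern is $\tilde\Theta(\Gamma(P,\pi))$. They also show that `FedPivot` is within $O(\log^8(2dT))$ of the best protocol tailored to that pattern.

*Remark 4.* When all $\pi_i\ge1$, Theorem 2 holds against a stronger server. Uploads may be free, and just before any round $t$ the server may push any function of the data of the predecessors of $t$, at price $\pi_{i_t}$. On the round-robin pattern, this covers the global synchronizations of Wang et al. (2020) and Fan et al. (2023), counted per recipient. Server-initiated communication therefore gains at most logarithmic factors.

The proofs of Theorem 2 and Remark 4 are in Appendix D.

## 7 The Regret–Communication Frontier

### 7.1 Communication Budgets

Let $Z(P)$ be the largest number of nonempty cells in a $d$-cut. For an integer $N\ge1$, let $E(P,N)$ be the maximum, over $w\in[d]$ and $w$-cuts, of the sum of the numbers $\rho_w(n_{v,i})$ *after the $N$ largest have been deleted*. Put
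$$F(P,N)=\Lambda(P)+Z(P)+E(P,N).$$

**Theorem 3.** *Fix any pattern $P$ and any integer $N\ge1$.*

1. *With the common price $F(P,N)/N$, `FedPivot` has regret $\tilde O(F(P,N))$ and makes $\tilde O(N)$ exchanges in expectation.*
2. *A protocol that makes at most $N/\beta$ expected exchanges on every instance has worst-case regret at least $F(P,N)/(2\beta)$. If $T\ge25M^2d^2$, this also holds within the class of unit-ball instances.*

Thus the adversary chooses the windows, and each exchange removes the learning cost of one cell.

### 7.2 Arrival Patterns and Delays

Assume here that $M$ divides $T$ and that $T\ge25M^2d^2$. In the delay-free **cohort pattern**, the clients form $M/G$ groups of size $G$, which arrive one after another. Each group plays $T/M$ round-robin cycles. Click-leave is the case $G=1$, and round-robin is the case $G=M$.

**Corollary 1.** *For the cohort pattern, up to absolute constants,*
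$$F(P,N)\asymp\begin{cases}\sqrt{dkMT}, & N\le M/2,\\[2pt] \sqrt{dkT}+\sqrt{dGT\min\{k,\,dG/N\}}, & 2M\le N\le dG/3,\\[2pt] \sqrt{dkT}, & N\ge M+dG.\end{cases}$$

So the factor $d$ in the communication cost multiplies only the number of clients that are present together.

In the **$\tau$-delay pattern**, all clients play in round-robin cycles. A round precedes a round of another client exactly when it is at least $\tau$ cycles earlier.

**Corollary 2.** *For integers $1\le\tau\le T/(dM)$ and $N\le dM/3$,*
$$F(P,N)\asymp\sqrt{dkT}+dM\sqrt\tau+\sqrt{dMT\min\{k,\,dM/N\}} .$$
*For $N\ge dM$, the same formula holds without the last term.*

The results of this section are proved in Appendix E.

## 8 Conclusion

We characterized the regret–communication frontier of federated linear bandits for every arrival and delay pattern, and showed that one pattern-independent protocol traces it as the price varies.

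The results have three limits. They count exchanges rather than bits. They lose logarithmic factors, so they do not recover the horizon-independent synchronous bound of Fan et al. (2023). For unit-ball instances, the lower bound is proved only when $T\ge25M^2d^2$.

## Appendix A. Supporting Lemmas

**Lemma 1 (Grouping windows).** *Let $w\in[d]$ and let $u\ge1$ be an integer. For any $uw$-cut, the sums in (1) and (2), taken over all its windows but computed with $\kappa_w$ and $\rho_w$, are at most $u\Lambda$ and $uW$ respectively.*

*Proof.* For $q=0,\dots,u-1$, the map $c_q=\min\{w,\max\{0,c-qw\}\}$ is a $w$-cut. Its windows are the original windows $qw+1,\dots,qw+w$, with all later rounds added to the last one. An added round precedes no original round of that window. Hence the original rounds keep their values of $\nu_t$, and cells can only grow. Summing over $q$ proves the claim. ∎

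**Lemma 2 (Compression).** *Let $c$ be a $w$-cut, for any $w\ge1$. Let $\mathcal S$ be a set of rounds in its windows such that each $t\in\mathcal S$ has at most $n$ predecessors that lie in $\mathcal S$ and in the window of $t$. Then there is a $w$-cut whose windows contain at least $|\mathcal S|$ rounds with $\nu_t\le n+1$.*

*Proof.* Among all sets of the same size with this property, choose $\mathcal S$ with the largest sum of indices.

Suppose that $s\to u\to t$, where $s,t\in\mathcal S$ share a window and $u\notin\mathcal S$. Then $u$ lies in that window. Replace $s$ by $u$. Every round preceded by $u$ is also preceded by $s$, so no predecessor count increases. The count of $u$ is at most that of $t$. The sum of indices has increased, a contradiction. So no such triple exists.

Let $c'(u)$ be the largest value of $c(s)$ over $s\in\mathcal S$ with $s=u$ or $s\to u$, and let $c'(u)=0$ if there is no such $s$. Then $c'$ is a $w$-cut that agrees with $c$ on $\mathcal S$.

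Suppose $u\to t\in\mathcal S$ and $c'(u)=c'(t)$. Then $u$ equals or follows some $s\in\mathcal S$ with $c(s)=c(t)$, so $u\in\mathcal S$ by the previous step. Hence $\nu_t\le n+1$ under $c'$ for every $t\in\mathcal S$. ∎

## Appendix B. Lemmas for the `PivotScreen` Subroutine

Give round $t$ independent copies $\xi_{t,0},\dots,\xi_{t,L}$ of its noise, and independent uniform coins $\omega_{t,0},\dots,\omega_{t,L-1}$. A round labeled in layer $\ell$ selects its pivot with $\omega_{t,\ell}$ and receives noise $\xi_{t,\ell}$. An unlabeled round receives $\xi_{t,L}$. The label is determined before any of these variables is used, so the law of the process is unchanged.

Let $\mathcal G_\ell$ be generated by all coins and noises of layers below $\ell$.

**Lemma 3 (Independence).** *The set of rounds that reach layer $\ell$, and their surviving action sets there, are $\mathcal G_\ell$-measurable. Given $\mathcal G_\ell$, the layer-$\ell$ coins determine the labels, actions and exchange times in layer $\ell$, and the set of rounds included in each layer-$\ell$ view.*

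*Proof.* The first claim is trivial for $\ell=0$. The first claim implies the second, because the pivot test, counters and exchanges of layer $\ell$ use only the surviving sets and the actions played in that layer. They never use its rewards or any higher layer. Adding the layer-$\ell$ noises determines all eliminations in layer $\ell$, which gives the first claim for $\ell+1$. ∎

**Lemma 4 (Accuracy).** *Fix $t$ and $\ell$. With probability at least $1-(2d+2)e^{-\iota}$, if round $t$ eliminates in layer $\ell$, then $|x^\top(\hat\theta-\theta)|\le\epsilon_\ell$ for every $x$ that reached this layer.*

*Proof.* Condition on $\mathcal G_\ell$ and the layer-$\ell$ coins, and write $\eta=\eta_\ell$. By Lemma 3, the design is now fixed and its noises are independent. Let $\zeta=A^{-1/2}\sum_sx_s\xi_{s,\ell}$, summed over the view. Since $V_\ell\preceq A$, the variable $u^\top\zeta$ is $\|u\|_2$-sub-Gaussian for each fixed $u$. We have
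$$x^\top(\hat\theta-\theta)=z_x^\top\zeta-z_x^\top A^{-1/2}\theta/d .$$
The last term has size at most $\eta$, because $\|z_x\|_2\le\sigma_1\le\eta$ and $\|A^{-1/2}\theta/d\|_2\le1$.

Choose an orthonormal basis $e_1,\dots,e_d$ with $z_{y_p}\in\operatorname{span}(e_1,\dots,e_p)$ for each $p\le k$. No label was assigned, so
$$\sum_{q\ge j}(z_x^\top e_q)^2\le\sigma_j^2\le\eta^2/j\qquad(j\in\mathcal J).$$
With probability at least $1-2de^{-\iota}$, we have $|e_q^\top\zeta|\le\sqrt{2\iota}$ for all $q$. By Cauchy–Schwarz, for each $j\in\mathcal J$ the coordinates $j\le q<2j$ then contribute at most $\eta\sqrt{2\iota}$ to $|z_x^\top\zeta|$. If $k=d$, these groups cover all coordinates.

If $k<d$, let $j^*=\max\mathcal J$ and treat all coordinates $q\ge j^*$ as the last group. Here $K<2^{k+1}\le2^{2j^*}$. By a union bound over the actions, with probability at least $1-2e^{-\iota}$ this group contributes at most $\eta\sqrt{2(\iota+\ln K)/j^*}\le2\eta\sqrt\iota$.

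In both cases the error is at most $\eta+2|\mathcal J|\eta\sqrt\iota\le\epsilon_\ell$. ∎

Now fix a label $(\ell,j)$ and write $\eta=\eta_\ell$ and $m=m_{\ell,j}$. Define the potential and the **level** of a positive semidefinite matrix by
$$\Phi(V)=\ln\det(I+dV),\qquad \operatorname{lev}(V)=\lfloor4\Phi(V)/j\rfloor .$$
Both are monotone in $V$. If $\operatorname{tr}V\le T$, the AM–GM inequality gives $0\le\Phi(V)\le d\ln(1+T)$.

**Lemma 5 (Pivots stay informative within a level).** *Suppose a round with view matrix $V$ receives label $(\ell,j)$. If $V'\succeq V$ and $\operatorname{lev}(V')=\operatorname{lev}(V)$, then*
$$\sum_{p=1}^j\big[\Phi(V'+y_py_p^\top)-\Phi(V')\big]\ge\eta^2/4 .$$

*Proof.* Let $Y=[y_1,\dots,y_j]$, $A=I/d+V$, $A'=I/d+V'$ and $\lambda=j/\eta^2\ge1$. Multiplying the left side by $\lambda$ gives
$$\begin{aligned}\lambda\sum_p\ln\big(1+\|y_p\|_{A'^{-1}}^2\big)&\ge\sum_p\ln\big(1+\lambda\|y_p\|^2_{A'^{-1}}\big)\\ &\ge\ln\det(I+\lambda Y^\top A'^{-1}Y)\\ &=\Phi(V'+\lambda YY^\top)-\Phi(V')\\ &\ge\Phi(V+\lambda YY^\top)-\Phi(V)-j/4\\ &=\ln\det(I+\lambda Y^\top A^{-1}Y)-j/4 .\end{aligned}$$
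The first inequality is Bernoulli's and the second is Hadamard's. The third uses monotonicity and the equality of levels.

Next, $\det(Y^\top A^{-1}Y)=\prod_{p\le j}\sigma_p^2\ge\lambda^{-j}$. Minkowski's determinant inequality therefore gives $\det(I+\lambda Y^\top A^{-1}Y)\ge2^j$. The last line above is at least $j\ln2-j/4\ge j/4$, and dividing by $\lambda$ finishes the proof. ∎

For the next lemma, let $Q_0\preceq Q_1\preceq\cdots$ be a sequence of positive semidefinite matrices of bounded length, adapted to a filtration $(\mathcal F_r)$. Step $r$ may be designated, $\mathcal F_{r-1}$-measurably, as a **trial** of a round $s$ with label $(\ell,j)$. A trial must satisfy two conditions:

- The view matrix $V_s$ and the pivots of $s$ are $\mathcal F_{r-1}$-measurable, and $V_s\preceq Q_{r-1}$.
- $Q_r=Q_{r-1}+x_sx_s^\top$, where $x_s$ is uniform on the first $j$ pivots given $\mathcal F_{r-1}$.

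**Lemma 6 (Few trials per level).** *Fix an integer $a$. With probability at least $1-e^{-\iota}$, at most $4\iota m$ trials have $\operatorname{lev}(V_s)=\operatorname{lev}(Q_{r-1})=a$.*

*Proof.* Let $n$ be the number of these trials. For each of them put
$$D_r=\min\{1,\ 4(\Phi(Q_r)-\Phi(Q_{r-1}))/j\}.$$
For nonnegative numbers, $\sum_p\min\{1,u_p\}\ge\min\{1,\sum_pu_p\}$. Lemma 5 therefore gives $\mathbb E[D_r\mid\mathcal F_{r-1}]\ge\eta^2/j^2=1/m$.

All these trials except the last begin and end at level $a$, so $\sum_rD_r\le2$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the running product of the factors $\exp(1/(2m)-D_r)$ is a supermartingale. By Markov's inequality, $n/(2m)-2\le\iota$ with probability at least $1-e^{-\iota}$. As $\iota\ge2$, this gives $n\le4\iota m$. ∎

## Appendix C. Supporting Lemmas and Proofs for `FedPivot`

**Proof outline.** We define a good event, bound the number of rounds with each label on that event, and sum over labels.

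For a fixed layer, let $V_s$ be the view matrix used to select the action in round $s$. Let $U_t$ be the sum of the Gram matrices uploaded in this layer at predecessors of $t$. Algorithm 2 and transitivity give three facts, in which exchanges refer to this layer.

- **(F1)** If $s\to t$, then $U_s\preceq U_t$.
- **(F2)** If a client exchanges at $u$, then $V_s\succeq U_u$ at all its later rounds $s$.
- **(F3)** If a client exchanges at $u$ and $u\to t$, then $V_s\preceq U_t$ at all its rounds $s\le u$.

**Lemma 7 (Good event).** *With probability at least $1-1/T$, the following hold for every label $(\ell,j)$, with $m=m_{\ell,j}$.*

1. *All eliminations are accurate in the sense of Lemma 4.*
2. *For each level $a$ and each client for which the label is eager, at most $4\iota m$ of that client's rounds $s$ have this label and $\operatorname{lev}(V_s)=a$.*
3. *For each $t$, at most $4\iota m$ rounds $s$ have this label lazily, are uploaded at a predecessor of $t$, and satisfy $\operatorname{lev}(V_s)=\operatorname{lev}(U_t)$.*

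**Lemma 8 (Size of a label).** *Let $\Psi_{\ell,j}$ be the set of rounds with label $(\ell,j)$. On the good event, $\epsilon_\ell|\Psi_{\ell,j}|\le O(\iota^{9/2})\,\Gamma(P,\pi)$.*

We first deduce the theorem and then prove the two lemmas.

*Proof of Theorem 1.* **(Regret.)** An accurate elimination in layer $\ell$ keeps an optimal action and leaves only actions with gap at most $4\epsilon_\ell$. Initially all gaps are at most $2$. So on the good event, a round labeled in layer $\ell$ has regret at most $8\epsilon_\ell$. An unlabeled round has regret at most $8\epsilon_L\le8/\sqrt T$.

**(Communication.)** Client $i$ exchanges once per $h_{i,\ell}\ge\pi_i/\epsilon_\ell$ rounds with label $(\ell,j)$. Total payments are therefore always at most $\sum_{\ell,j}\epsilon_\ell|\Psi_{\ell,j}|\le T$.

There are at most $\iota^2$ labels. On the good event, Lemma 8 bounds the total cost by
$$9\sum_{\ell,j}\epsilon_\ell|\Psi_{\ell,j}|+8\sqrt T\le O(\iota^{13/2})\,\Gamma+8\sqrt T .$$
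The complement of the good event adds at most $3T\cdot(1/T)$ to the expectation. The theorem follows from (3). ∎

*Proof of Lemma 7.* Part 1 is Lemma 4. For the other parts, condition on $\mathcal G_\ell$ and use Lemma 3.

For part 2, expose the layer-$\ell$ coins in round order. Let $(Q_r)$ follow the client's view, and designate its rounds with label $(\ell,j)$ as trials. Every other change of the view is an ordinary step. At a trial $Q_{r-1}=V_s$, so Lemma 6 applies.

For part 3, fix $t$. Again simulate layer $\ell$ in round order, but expose the coin of a lazy round only when its buffer is emptied, one coin at a time. This is possible because a sealed action affects no view, label, counter or exchange time of layer $\ell$. Each coin is therefore still uniform when it is exposed.

Let $(Q_r)$ accumulate, in round order, the uploads at rounds $u\to t$. Within an upload, first add the observations that were already in the client's view. Then add those of the newly emptied buffer, if any, one at a time. Designate the latter steps as trials if the buffer has label $(\ell,j)$. The final matrix is $U_t$.

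Consider the trial of a round $s$ uploaded at $u$. The view $V_s$ consists of uploads at predecessors of $u$, and of the client's own observations that were already unsealed at $s$. All of these have been added before the trial. Thus $V_s\preceq Q_{r-1}\preceq U_t$. If $\operatorname{lev}(V_s)=\operatorname{lev}(U_t)=a$, then $Q_{r-1}$ also has level $a$. Applying Lemma 6 to every possible $a$ gives part 3.

There are at most $T$ layers, $d$ values of $j$, $5dT$ levels and $T$ active clients. The total failure probability is at most $(10d^2T^3+4dT^2)e^{-\iota}\le1/T$. ∎

*Proof of Lemma 8.* Write $\epsilon=\epsilon_\ell$, $m=m_{\ell,j}$ and $h_i=h_{i,\ell}$. Call the rounds in $\Psi_{\ell,j}$ *marked*.

**Step 1: the cuts.** Let $g_i$ be the largest power of two not exceeding $\min\{d/j,\ \max\{1,h_i/m\}\}$. There are at most $\iota$ possible values, and $g_i=1$ if the label is lazy for client $i$. Fix a value $g$, and set
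$$w=\lfloor d/(gj)\rfloor\in[d],\qquad c(t)=1+\lfloor\operatorname{lev}(U_t)/g\rfloor .$$
By (F1), $c$ is a cut. Since $d/(gj)\le2w$, it has at most $1+8w\ln(1+T)\le\iota w$ windows. Also $d/w\ge gj$ and $k\ge j$, so $\kappa_w\ge gj^2$. Equivalently,
$$gm\le\alpha^2\kappa_w/\epsilon^2 .\tag{4}$$

Consider a cell $(v,i)$ with $g_i=g$. Any $h_i$ consecutive marked rounds of the client include an exchange. So by (F2), every marked round $s$ of the cell after the first $h_i$ satisfies
$$\operatorname{lev}(V_s)\ge g(v-1).\tag{5}$$

**Step 2: rounds charged to $W$.** If the label is eager for $i$, charge all marked rounds of the cell. If it is lazy, charge only the first $2h_i$. We claim that the number $y$ of charged rounds in the cell satisfies
$$y\le O(\iota^2)\min\{h_i,\,gm\}.\tag{6}$$

In the lazy case, $y\le2h_i\le2m$. In the eager case $gm\le h_i$, and maximality of $g$ leaves two possibilities.

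- *Suppose $h_i<2gm$.* Take a marked round $s$ followed by at least $h_i$ more marked rounds in the cell. The client exchanges at or after $s$, and strictly before another round of the cell. By (F3), $\operatorname{lev}(V_s)<gv$. Together with (5), this puts the views of all but $2h_i$ marked rounds in $g$ levels. Part 2 of Lemma 7 gives $y\le2h_i+4\iota gm=O(\iota gm)$.
- *Suppose $d/j<2g$.* Then there are at most $1+8g\ln(1+T)\le\iota g$ levels in total. Part 2 of Lemma 7 gives $y\le4\iota^2gm$.

This proves (6). Using $\epsilon h_i\le2\bar\pi_i$, $y\le n_{v,i}$ and (4), we obtain
$$\epsilon y\le O(\iota^2)\bar\pi_i,\qquad \epsilon y\le n_{v,i},\qquad \epsilon y\le\epsilon\sqrt{y\,n_{v,i}}\le O(\iota\alpha)\sqrt{\kappa_wn_{v,i}} .$$
Since $\alpha\le3\iota^{3/2}$, it follows that $\epsilon y\le O(\iota^{5/2})\min\{\bar\pi_i,\rho_w(n_{v,i})\}$. Summing over cells with Lemma 1 gives $O(\iota^{7/2})W$. Summing over $g$ gives $O(\iota^{9/2})W$.

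**Step 3: rounds charged to $\Lambda$.** Let $\mathcal S$ be the set of marked rounds not yet charged. They are all lazy, so we use the cut with $g=1$.

For $s\in\mathcal S$, let $s^-$ be the marked round of the same client that is $h_{i_s}$ marked rounds earlier. The map $s\mapsto s^-$ is injective. The round $s^-$ lies in the cell of $s$ and satisfies (5). Its buffer is emptied and uploaded at a round $u$ of that client with $s^-\le u<s$.

Now let $s,t\in\mathcal S$ lie in window $v$, with $s\to t$. Then $u\to t$, so (5) and (F3) give
$$v-1\le\operatorname{lev}(V_{s^-})\le\operatorname{lev}(U_t)=v-1 .$$
By part 3 of Lemma 7, each $t\in\mathcal S$ has at most $4\iota m$ such predecessors $s$.

Lemma 2 now gives an $\iota w$-cut whose windows contain $|\mathcal S|$ rounds with $\nu_t\le5\iota m$. By (4), each of these rounds satisfies
$$\epsilon\le\alpha\sqrt{5\iota}\,\min\{1,\sqrt{\kappa_w/\nu_t}\}.$$
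Lemma 1 yields $\epsilon|\mathcal S|\le O(\iota^3)\Lambda$. Adding Steps 2 and 3 proves the lemma. ∎

## Appendix D. Supporting Lemmas and Proofs for the Lower Bound

**The random instance.** Fix $w\in[d]$, a $w$-cut $c$ and $\epsilon\in(0,1]$. Put
$$j=\min\{\lfloor d/w\rfloor,k\},\qquad g=\lfloor d/(wj)\rfloor\ge1 .$$
Then $gj\ge d/(2w)$ and $j\ge\frac12\min\{d/w,k\}$, so $gj^2\ge\kappa_w/4$.

Give each window its own $g$ disjoint blocks of $j$ coordinates. Each round in a window independently draws one of that window's blocks uniformly. Its action set is $\{\pm j^{-1/2}\}^j$ on that block, which has $2^j\le K$ elements. Rounds outside the windows have action set $\{0\}$.

The coordinates of $\theta$ in the blocks are independent and uniform on $\{\pm\epsilon/(4\sqrt j)\}$. The other coordinates are zero. Mean rewards lie in $[-\epsilon/4,\epsilon/4]$, and
$$\|\theta\|_2^2=wg\epsilon^2/16\le d\epsilon^2/(16j).\tag{7}$$
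So every realization is a valid instance.

An *experiment* is a fixed sequence of rounds in which each action is a function of all action sets, internal randomness, and the earlier rewards in the sequence.

**Lemma 9.** *Suppose the last round $t$ of an experiment lies in a window, and at most $\kappa_w/\epsilon^2$ earlier rounds of the experiment lie in that window. Then the expected regret of round $t$ is at least $\epsilon/8$.*

*Proof.* Let $n$ be the number of earlier rounds of the experiment that use the block of $t$. Then $\mathbb En\le\kappa_w/(g\epsilon^2)\le4j^2/\epsilon^2$.

Fix a coordinate of this block. Condition on the action sets, the internal randomness and all other coordinates of $\theta$. Flipping the fixed coordinate changes the mean reward of any action by $\epsilon/(2j)$ in those $n$ rounds, and by zero in the other earlier rounds. By the chain rule, the KL divergence between the two laws of the earlier rewards is $n\epsilon^2/(8j^2)$.

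Pinsker's inequality bounds their total variation distance by $\epsilon\sqrt n/(4j)$. By Jensen's inequality, its mean is at most $1/2$. So the action has the wrong sign in this coordinate with probability at least $1/4$. Each of the $j$ coordinates costs $\epsilon/(2j)$ when its sign is wrong. ∎

*Proof of Theorem 2.* Let $C$ be the worst-case cost of the protocol. It bounds the expected cost on each random instance. Fix a cut, and consider the $L+1$ random instances with $\epsilon\in\{\epsilon_0,\dots,\epsilon_L\}$.

For $1\le n\le T$, let $\epsilon(n)$ be the largest of these values not exceeding $\min\{1,\sqrt{\kappa_w/n}\}$. It exists, and it is at least half of that minimum.

**(Latency term.)** By transitivity, the predecessors of $t$, followed by $t$, form an experiment. At $\epsilon=\epsilon(\nu_t)$, Lemma 9 shows that round $t$ has expected regret at least $\frac1{16}\min\{1,\sqrt{\kappa_w/\nu_t}\}$. Sum the costs of the $L+1$ instances and maximize over cuts. This gives
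$$16(L+1)\,C\ge\Lambda .\tag{8}$$

**(Sharing term.)** Define the cost of a cell as the regret and payments incurred in its rounds. Fix a cell $(v,i)$ of size $n\ge1$, and take $\epsilon=\epsilon(n)$.

The state of client $i$ before the cell depends only on the rewards of its previous round, if any, and of that round's predecessors. None of these rounds is in window $v$. From this state, define an *isolated run* of the client through the cell. It uses the same noises and internal randomness, but every download is empty. Let $Y$ be its regret.

Lemma 9 applies to every round of the isolated run. Hence $\mathbb EY\ge\epsilon n/8$, while $0\le Y\le\epsilon n/2$.

If the actual run makes no exchange in the cell, it coincides with the isolated run. Otherwise it pays at least $\pi_i$. So the expected cost of the cell is at least
$$\mathbb E\min\{\pi_i,Y\}\ge\min\Big\{1,\frac{2\pi_i}{\epsilon n}\Big\}\,\mathbb EY\ge\frac1{16}\min\{\pi_i,\rho_w(n)\}.$$

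If $\pi_i<1$, use $\epsilon=1$ instead. The first action in the cell depends on no reward from its window, so Lemma 9 gives expected regret at least $1/8$.

Thus each cell costs at least $\frac1{16}\min\{\bar\pi_i,\rho_w(n)\}$ on one of the $L+1$ instances. Costs are nonnegative and cells are disjoint, so
$$16(L+1)\,C\ge W .\tag{9}$$
Adding (8) and (9) gives $C\ge\Gamma/(32(L+1))$.

**(Unit-ball instances.)** By (7), the instances with $\epsilon\le4\sqrt{j/d}$ have $\|\theta\|_2\le1$. We repeat the argument and discard the terms that used a larger $\epsilon$.

If $\epsilon(n)>4\sqrt{j/d}$, then $n<n_0:=\kappa_wd/(16j)$. Since $w\kappa_w\le2dj$,
$$wM\sqrt{\kappa_wn_0}\le\tfrac12Md\sqrt{dk}.$$
The $p$-th round of a cell has $\nu_t\ge p$. So the discarded terms of (1) total at most $2wM\sqrt{\kappa_wn_0}$. The discarded terms of (2) total at most $wM\sqrt{\kappa_wn_0}+dM$, where $dM$ covers the cells with $\pi_i<1$.

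The total loss is at most $\frac52Md\sqrt{dk}$. If $T\ge25M^2d^2$, then (3) gives $\Gamma\ge5Md\sqrt{dk}$. At least half of $\Gamma$ remains, so some unit-ball instance has cost at least $\Gamma/(64(L+1))$. ∎

*Proof of Remark 4.* With pushes, each action still depends only on the rewards of predecessors, so (8) is unchanged. Charge a push before round $t$ to the cell of $t$, and let the isolated run receive no pushes. If nothing is paid in a cell, the actual and isolated runs again coincide there. This proves (9) when all $\pi_i\ge1$. ∎

## Appendix E. Proofs for the Regret–Communication Frontier

*Proof of Theorem 3.* Write $F=F(P,N)$ and $E=E(P,N)$, and let $\pi$ be a common price. Nonempty cells have $\rho_w\ge1$, so $W=Z$ if $\pi\le1$. If $\pi\ge1$, then $W\le\pi N+E$. Hence $\Gamma\le2F$ at $\pi=F/N$, and Theorem 1 gives part 1.

For part 2, let $R$ be the worst-case regret. Theorem 2 at price zero gives $R\ge(\Lambda+Z)/\beta$.

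If $E>0$, take a cut attaining $E$, and let $\pi\ge1$ be the $N$-th largest of its cell values $\rho_w(n_{v,i})$. At this price $W\ge\pi N+E$. Theorem 2 gives $R+\pi N/\beta\ge(\pi N+E)/\beta$, so $R\ge E/\beta$. Averaging the two bounds on $R$ proves part 2. ∎

For the corollaries, note that $Z\le dM\le\sqrt T$. Also, by Cauchy–Schwarz, a $w$-cut with $z$ nonempty cells satisfies
$$\sum_{v,i}\rho_w(n_{v,i})\le\sqrt{\kappa_wzT}.\tag{10}$$

*Proof of Corollary 1.* By (3) and Remark 1, $\Lambda\asymp\sqrt{dkT}$. It remains to estimate $E$.

Windows and cohorts are intervals, so they have at most $M/G+w-1$ nonempty intersections. Hence $z\le\min\{wM,\ M+wG\}$.

*Case $N\le M/2$.* The upper bound follows from (10) and $z\le wM$. The cut $c\equiv1$ has $M$ cells of value $\sqrt{dkT/M}$, which gives the lower bound.

*Case $2M\le N\le dG/3$.* A cut contributes to $E$ only if $z>N$. This forces $wG>N/2\ge M$, and so $z\le2wG$. By (10),
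$$E\le\sqrt{2dGT\min\{k,\,2dG/N\}}.$$
For the lower bound, split the cycles of each cohort into $q=\lceil2N/M\rceil$ nearly equal windows. Then $w=qM/G\le3N/G\le d$. There are $wG\ge2N$ cells, each of size at least $T/(2wG)\ge\kappa_w$. At least half of them survive deletion. Therefore
$$E=\Omega\big(\sqrt{\kappa_wwGT}\big)=\Omega\big(\sqrt{dGT\min\{k,\,dG/N\}}\big).$$

*Case $N\ge M+dG$.* Every nonempty cell is deleted, so $E=0$. ∎

*Proof of Corollary 2.* Every cut has $z\le wM$. So $E=0$ for $N\ge dM$. In general, $z>N$ forces $w>N/M$, and (10) gives $E\le\sqrt{dMT\min\{k,dM/N\}}$.

For $N\le dM/3$, split the cycles into $w=\lceil2N/M\rceil\le d$ nearly equal windows. Then $d/w\ge\min\{d,dM/(4N)\}$, and the calculation in the previous proof gives a matching lower bound on $E$.

It remains to estimate $\Lambda$. Fix a window of size $T_v$ and an integer $n\ge1$. Among its rounds with $\nu_t\le n$, take the latest. Those at least $\tau$ cycles earlier are its predecessors, so there are at most $\min\{n,T_v\}$ of them. The others lie in $\tau$ cycles, and each client has at most $\min\{n,\tau\}$ of them. Thus
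$$|\{t\text{ in window }v:\ \nu_t\le n\}|\le\min\{n,T_v\}+M\min\{n,\tau\}.$$
Multiply by $n^{-1/2}-(n+1)^{-1/2}$ and sum over $n\ge1$. This gives $\sum_t\nu_t^{-1/2}\le2\sqrt{T_v}+2M\sqrt\tau$ over the window. Since $w\kappa_w\le dk$ and $w\sqrt{\kappa_w}\le d$, summing over windows yields
$$\Lambda\le2\sqrt{dkT}+2dM\sqrt\tau .$$

Conversely, divide the last $d\tau$ cycles into $d$ windows of $\tau$ cycles each. Within a window, only rounds of the same client precede one another, and $\kappa_d=1$. Each of the $dM$ cells contributes $\sum_{p\le\tau}p^{-1/2}\ge\sqrt\tau$. Together with (3), this proves $\Lambda\asymp\sqrt{dkT}+dM\sqrt\tau$. ∎
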